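# On the Critical Perturbation Radius of Distributed Adversarial Training Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cao, Yuan and Sayed showed that, with large batches and step size $\mu$, consensus has a higher escaping efficiency than diffusion, which in turn exceeds centralized adversarial training. Their result requires a perturbation radius $\epsilon=O(\mu^2)$. We determine how far this ordering extends. With no restriction on the attack, it holds up to a radius of order $\mu$ and no further. For $\ell_p$ attacks with $m$ gradient queries, $2\le p\le\infty$, and nonvanishing input gradients, the critical radius is $\Theta(\mu^{1/\sigma})$, where $\sigma=\sum_{i=0}^m(p-1)^{-i}$. Below this radius, a simple attack preserves the ordering. Above it, each of the six possible orderings can be forced on all $m$-query attacks at once, even when the adversarial risks are quadratics with identical Hessians. Projected gradient attacks with a fixed number of steps stop at $\sqrt\mu$. We also find the exact amount of Hessian disagreement that the ordering tolerates on a given graph.

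## I. Introduction

Adversarial training replaces each sample by a perturbed one that approximately maximizes the loss [3], [4]. Over a network, it can be run centrally or through the consensus and diffusion strategies [5], [6]. These methods can be compared by their *escaping efficiency*, the excess risk they accumulate after starting near a local minimizer [2], [7].

Reference [1] extended the clean analysis of [2] to adversarial training and obtained the ordering centralized $\le$ diffusion $\le$ consensus. Its theorem allows any attack and assumes $\epsilon=O(\mu^2)$. Its Appendix F notes that $\epsilon=O(\mu^{8/7})$ suffices. The authors caution that the ordering may fail at larger radii, but give neither a counterexample nor a threshold.

Other related work leaves this question open. References [6], [8], [9] give upper bounds on the effect of inexact attacks on convergence. Reference [10] bounds the number of black-box queries needed to fool a trained classifier. References [5], [11], [12] study the steady state of consensus and diffusion without attacks. We address two questions:

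- *What is the largest radius at which the ordering can be guaranteed?*
- *How much can a better attack enlarge this radius?*

Our contributions are as follows.

(1) We prove matching upper and lower bounds on the critical radius. The lower bound covers all adaptive randomized first-order attacks. The table assumes input gradients bounded away from zero. If they may vanish, the critical radius is $\Theta(\mu)$ for every finite number of queries.

| Attack | Order of the critical radius |
|---|---|
| Unrestricted, as in [1] | $\mu$ |
| Best with $m$ queries, $p=2$ | $\mu^{1/(m+1)}$ |
| Best with $m$ queries, $2<p<\infty$ | $\mu^{1/\sigma}\le\mu^{(p-2)/(p-1)}$ |
| Best with $m$ queries, $p=\infty$ | $\mu$ |

(2) We show that the $\ell_2$ projected gradient (PGD) attack with any fixed number of steps has critical radius $\Theta(\sqrt\mu)$. With a random start, this drops to $\Theta(\mu)$.

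(3) We replace the unquantified "small Hessian disagreement" of [1], [2] by a sharp spectral condition.

Several tools are borrowed. The short-term model comes from [1], [2], and the steady-state form of its centroid correction appears in [12]. The optimal attack is a unit-step conditional gradient method [13]–[15]. The hard inner problems adapt the gated chains of [16] and the random embeddings of [17], [18]. The matrix inequality behind (3) is Strang's criterion for Jordan products [19].

## II. Preliminaries

### A. Problem statement

Fix $p\in[2,\infty]$ with conjugate exponent $q$, and let $0<\epsilon\le1$. The *ball* is the set $\{\delta:\|\delta\|_p\le\epsilon\}$. A network of $K$ agents minimizes $J=\frac1K\sum_kJ_k$ over $\mathbb R^M$, where
$$J_k(w)=\frac1{N_k}\sum_{i=1}^{N_k}\max_{\|\delta\|_p\le\epsilon}Q_k(w;x_{k,i}+\delta,y_{k,i}).$$
We place the local minimizer under study at $w^\star=0$.

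**Definition 1 (Attacks).** An *attack* is any rule that returns a point $\hat\delta$ of the ball for each drawn sample. An *$m$-query attack* learns about the drawn label only through $m$ adaptive queries. A query is a point $\delta$ of the ball, answered by the value and both gradients of $Q_k$ at $(w;x+\delta,y)$. The attack may be randomized. It may know $w$, $x$, all earlier iterations, and the problem itself.

This is the usual first-order oracle model. It includes fast gradient and PGD attacks, with or without momentum and restarts.

### B. Distributed adversarial training algorithms

**Assumption 1 (Graph).** The combination matrix $A$ is symmetric and doubly stochastic, with eigenvalues $1>\lambda_2\ge\dots\ge\lambda_K>-1$ on $\mathbb 1^\perp$. Moreover, $\lambda_2\ne\lambda_K$.

The last condition holds whenever the graph is not complete. We let $K\times K$ matrices act blockwise on $v=\mathrm{col}\{v_k\}$ and write
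$$\langle u,v\rangle=\tfrac1K\textstyle\sum_ku_k^{\mathsf T}v_k,\qquad |v|^2=\langle v,v\rangle,\qquad \|v\|_{L^j}=(\mathbb E|v|^j)^{1/j}.$$
We also use $\|w\|_H^2=w^{\mathsf T}Hw$ and $|v|_H^2=\frac1K\sum_k\|v_k\|_H^2$.

At iteration $n\ge0$, agent $k$ draws $B$ samples with replacement and attacks them at $w_{k,n-1}$. It averages the resulting gradients into $g_{k,n}$. The stacked iterates obey
$$W_n=UW_{n-1}-\mu Vg_n.\tag{1}$$
Here $(U,V)=(A,I)$ for consensus and $(A,A)$ for diffusion. The centralized method uses $(\Pi,\Pi)$, with $\Pi=\frac1K\mathbb 1\mathbb 1^{\mathsf T}$.

## III. Limits of the escaping-efficiency ordering

**Definition 2 (Escaping efficiency [1], [2]).** $\mathrm{ER}_n=\frac1K\sum_k\mathbb EJ(w_{k,n})-J(0)$.

Fix a horizon $T>0$. We ask when, for some $c>0$,
$$\mathrm{ER}_{n,\rm cen}+c\mu^2\le\mathrm{ER}_{n,\rm dif}\le\mathrm{ER}_{n,\rm con}-c\mu^2,\qquad 0\le n\le T/\mu.\tag{2}$$

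### A. Adversarial training dynamics

Both bounds use one short-term model. Suppose that
$$g_{k,n}=d_k-\mu b+H_kw_{k,n-1}+s_{k,n}+s'_{k,n}+e_{k,n},\tag{3}$$
where $\sum_kd_k=0$, the $H_k$ are symmetric with average $\bar H$, and $s_n,s_n'$ have zero mean given the past. Write $\bar s_n=\frac1K\sum_ks_{k,n}$ and $R_n=\|W_n\|_{L^4}$. Define
$$u_n=\sum_{i=0}^nU^iVd,\qquad \Phi_n=I-(I-\mu\bar H)^{n+1},\qquad \zeta_n=\mu\sum_{i=0}^n(I-\mu\bar H)^{n-i}\bar s_i.$$
In particular, $u_{n,\rm cen}=0$ and $u_{n,\rm dif}=Au_{n,\rm con}$.

**Lemma 1 (Short-term model).** Let $|d|,\|b\|,\|H_k\|\le C_0$ and $\bar H\succeq I/C_0$. Let $\mu\le1/C_0$, $\sqrt\mu\le\gamma\le1$ and $R_{-1}\le\gamma\mu$. Assume
$$\begin{aligned}\|s_n\|_{L^4}&\le C_0\sqrt\mu,&\|s'_n\|_{L^4}&\le C_0\sqrt\mu\,(\gamma+R_{n-1}),\\ \|e_n\|_{L^4}&\le C_0(\mu+R_{n-1}),&\|e_n\|_{L^2}&\le C_0\gamma\,(\mu+R_{n-1}^2/\mu).\end{aligned}\tag{4}$$
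Then, for $0\le n\le T/\mu$, we have $R_n\le C\mu$ and
$$\Big|\mathbb E|W_n|^2_{\bar H}-\mathbb E\|\zeta_n\|_{\bar H}^2-\mu^2F_n(u_n)\Big|\le C\gamma\mu^2,$$
where $C=C(A,C_0,T)$ and
$$F_n(u)=|u|_{\bar H}^2+\Big\|\Phi_n\bar H^{-1}\Big(b+\tfrac1K\textstyle\sum_kH_ku_k\Big)\Big\|_{\bar H}^2.\tag{5}$$

*Proof.* See Appendix A. ∎

The first term of (5) is the network term of [1]. The second is a displacement of the centroid, and all our counterexamples act through it.

### B. Assumptions and lemmas

Fix $L\ge1$, $\nu>0$ and $\rho\ge0$, and let $\kappa\in[0,1]$.

**Assumption 2 (Losses).** For every $w$ and every sample, the maximizer $\delta^\star(w)$ is unique. Between any two points $(w,x)$ and $(w',x')$, the gradient $\nabla_wQ_k$ changes by at most $L(\|w-w'\|+\|x-x'\|_p)$ in Euclidean norm. The same holds for $\nabla_xQ_k$ in $\ell_q$ norm. At every sample,
$$\|\nabla_wQ_k(0;x,y)\|\le L,\qquad\|\nabla_xQ_k(0;x,y)\|_q\ge\kappa.$$

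This smoothness condition implies the Euclidean one of [1] with the same $L$. In any fixed dimension, the two are equivalent up to the value of $L$. The setting of [1] corresponds to $\kappa=0$.

**Assumption 3 (Minimizer).** Let $d_k=\nabla J_k(0)$ and $H_k=\nabla^2J_k(0)$. Then $\|H_k\|\le L$, $\bar H\succeq\nu I$, $|Ad|\ge\nu$, and
$$\|\nabla J_k(w)-d_k-H_kw\|\le L\|w\|^2\quad\text{for all }w.$$
The matrices $G_k=\bar H^{-1/2}(H_k-\bar H)\bar H^{-1/2}$ satisfy $\frac1K\sum_kG_k^2\preceq\rho^2I$.

These conditions quantify the heterogeneity, the Taylor expansion and the Hessian disagreement used in [1]. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $A,p,L,\nu,\rho,T$. They do not depend on $\mu,\epsilon,\kappa,m,B$ or the dimensions. Put
$$\chi=\frac{(1+\lambda_2)(1-\lambda_K)}{(1-\lambda_2)(1+\lambda_K)},\qquad\rho_A=\frac{2\chi^{1/4}}{\sqrt\chi-1}.$$

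**Lemma 2 (Spectral criterion).** If $\rho<\rho_A$, then $\langle v,Sv\rangle-\langle Av,SAv\rangle\ge c|v|^2$ for every zero-sum block vector $v$ and every symmetric operator $S$ on such vectors with $I\preceq S\preceq(1+\rho^2)I$. If $\rho>\rho_A$, there are $v,h\in\mathbb 1^\perp$ with $|h|=\rho$ and
$$|Av|^2+\langle h,Av\rangle^2>|v|^2+\langle h,v\rangle^2.\tag{6}$$

*Proof.* See Appendix B. ∎

**Lemma 3 (Accurate attacks).** Let $\rho<\rho_A$. There is a constant $\gamma_0>0$ such that (2) holds whenever $\sqrt\mu\le\gamma_0$, $\epsilon\le\gamma_0$, $1/B\le L\mu$, $R_{-1}\le\gamma_0\mu$, and the attack always satisfies
$$\|\hat\delta-\delta^\star(w)\|_p\le\gamma_0(\mu+\|w\|).$$

*Proof.* See Appendix C. ∎

Next, consider the $m$-query attack that starts from $\delta^0=0$, iterates
$$\delta^{j+1}\in\operatorname*{argmax}_{\|\delta\|_p\le\epsilon}\ \delta^{\mathsf T}\nabla_xQ_k(w;x+\delta^j,y),\tag{7}$$
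and returns $\delta^m$. Let $\beta=1/(p-1)$ and $\sigma=1+\beta+\dots+\beta^m$, so that $\sigma=1$ for $p=\infty$.

**Lemma 4 (Accuracy of (7)).** If $p<\infty$ and $\epsilon,\|w\|\le\kappa/(4L)$, then
$$\|\delta^m-\delta^\star(w)\|_p\le2\epsilon\,(4pL\epsilon/\kappa)^{\sigma-1}.$$

*Proof.* See Appendix D. ∎

For the lower bound, we need a region around the maximizer that the attack rarely visits.

**Definition 3 (Blind spot).** A finite family of pairs $(f_y,\Lambda_y)$ of continuously differentiable functions of $\delta$ is an *$(r,\eta)$-blind spot* for an attack, with constant $C_1\ge1$, if:

1. $0\le\Lambda_y\le1$, $\Lambda_y(0)=0$, $\|\nabla\Lambda_y\|_q\le C_1/r$ and $\|\nabla f_y(0)\|_q\ge\kappa$.
2. $\nabla f_y$ and $r^2\nabla\Lambda_y$ are $C_1$-Lipschitz from $\ell_p$ to $\ell_q$.
3. Exactly one maximizer of $f_y$ on the ball has $\Lambda_y=1$.
4. Suppose $y$ is uniform and queries are answered according to $f_y(\delta)+\psi(w)$, for any smooth $\psi$ not depending on $y$. Then, given any past, $\Lambda_y$ vanishes at all queries and at the output with probability at least $1-\eta$.

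**Lemma 5 (A blind spot forces any ordering).** There are constants $\gamma_1,c,\nu_0>0$, with $\nu_0$ depending only on $A$, such that the following holds. Let $\mu\le c$, and let $(\mathsf X,\mathsf Y,\mathsf Z)$ be any arrangement of (cen, dif, con). From a $(\mu/\gamma_1,\gamma_1^2)$-blind spot one can build a problem satisfying Assumptions 2–3 with $L=6C_1$, $\nu=\nu_0$, $\rho=0$, $M=1$ and
$$J_k(w)=\tfrac12w^2+d_kw+\text{const}.\tag{8}$$
For $W_{-1}=0$, every $B\ge1$, and every attack with this blind spot,
$$\mathrm{ER}_{n,\mathsf X}+\mu^2\le\mathrm{ER}_{n,\mathsf Y}\le\mathrm{ER}_{n,\mathsf Z}-\mu^2,\qquad T/2\le\mu n\le T.\tag{9}$$

*Proof.* See Appendix E. ∎

**Lemma 6 (A blind spot for all attacks).** Let $m\ge0$ and $\eta>0$. Let $\bar\kappa>0$ satisfy $\bar\kappa\ge\kappa$, and suppose
$$0<r\le\tfrac\epsilon2\min\big\{1,(\epsilon/4\bar\kappa)^{\sigma-1}\big\}.$$
In sufficiently high input dimension, a single family is an $(r,\eta)$-blind spot for every $m$-query attack. Its constant $C_1$ depends only on $p$.

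*Proof.* See Appendix F. ∎

### C. The critical radius

Define
$$\epsilon_m=\mu^{1/\sigma}\max\{\kappa,\mu\}^{1-1/\sigma}.\tag{10}$$

**Theorem 1 (Below the critical radius).** Let Assumptions 1–3 hold with $\rho<\rho_A$. There is $c>0$ such that, for $\mu\le c$, $1/B\le L\mu$ and $R_{-1}\le c\mu$:

(a) if $\epsilon\le c\mu$, every attack satisfies (2);

(b) if $\epsilon\le c\,\epsilon_m$, the attack (7) satisfies (2).

*Proof.* Any attack has error at most $2\epsilon$, so Lemma 3 gives (a). This also gives (b) when $p=\infty$ or $\kappa\le\mu$, since then $\epsilon_m=\mu$.

Otherwise, $\epsilon\le c\kappa$ and $\epsilon_m^\sigma=\mu\kappa^{\sigma-1}$. Take $c\le1/(4pL)$. If $\|w\|\le\kappa/(4L)$, Lemma 4 bounds the error by $2c(4pLc)^{\sigma-1}\mu\le2c\mu$. For other $w$, the error is at most $2c\kappa\le8Lc\|w\|$. Lemma 3 applies once $c$ is small. ∎

**Theorem 2 (Above the critical radius).** Let Assumption 1 hold, with $L\ge L_0(p)$ and $\nu\le\nu_0(A)$. There are $c,C>0$ such that the following holds whenever $\mu\le c$ and $C\epsilon_m\le\epsilon\le1$. For each of the six arrangements $(\mathsf X,\mathsf Y,\mathsf Z)$, there is a problem satisfying Assumptions 2–3, with risks (8), on which every $m$-query attack yields (9). This holds for $W_{-1}=0$ and every batch size.

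*Proof.* Set $\bar\kappa=\max\{\kappa,\mu\}$ and $C=\max\{4,2/\gamma_1\}$. Then $\epsilon\ge C\mu$ and
$$\epsilon(\epsilon/4\bar\kappa)^{\sigma-1}\ge C(C/4)^{\sigma-1}\mu\ge C\mu.$$
Apply Lemma 6 with $r=\mu/\gamma_1$ and $\eta=\gamma_1^2$, and then apply Lemma 5. ∎

The restriction on $\rho$ in Theorem 1 is also sharp.

**Theorem 3 (Critical Hessian disagreement).** Let $\rho>\rho_A$. For suitable $L,\nu,T$, there is a problem satisfying Assumptions 2–3 on which $\mathrm{ER}_{n,\rm dif}\ge\mathrm{ER}_{n,\rm con}+c\mu^2$ for $W_{-1}=0$, all small $\mu$, and $T/2\le\mu n\le T$. This holds at every radius and for every attack, including the exact one.

*Proof.* Take $v,h$ from (6) and let $d=(I-A)v$. Since (6) forces $Av\neq0$, we have $Ad\ne0$. Give each agent one sample and the loss
$$Q_k=\tfrac12(1+h_k)w^2+d_kw+x,\qquad w,x\in\mathbb R.$$
Lemma 1 applies with $b=s=s'=e=0$ and $\gamma=\sqrt\mu$, and $F_n(u)=|u|^2+\Phi_n^2\langle h,u\rangle^2$. In the stated range, $1-e^{-T/2}\le\Phi_n\le1$, and $u_{n,\rm con}\to v$ uniformly as $\mu\to0$. For large $T$, the claim follows from (6). ∎

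Finally, let $p=2$ and consider PGD with $m$ steps. Each step moves a distance $\alpha\epsilon$ along the normalized input gradient and projects onto the ball. We assume $m\alpha\ge1$, as in the $\ell_2$ experiments of [1].

**Theorem 4 (PGD).** Fix $m$, $\alpha$ and $\kappa>0$, and allow $c,C$ to depend on them. Theorems 1(b) and 2 hold for PGD with $\epsilon_m$ replaced by $\sqrt\mu$ if the attack starts at zero, and by $\mu$ if it starts at a uniform point of the ball.

*Proof.* See Appendix G. ∎

### D. Discussion

The three algorithms differ by displacements of order $\mu$. The ordering is therefore guaranteed when the attack locates the worst perturbation to within a small multiple of $\mu$. Lemmas 4 and 6 show that, for $\epsilon\ll\kappa$, the best accuracy available from $m$ queries is of order $\epsilon\cdot\Theta(\epsilon/\kappa)^{\sigma-1}$. Equating the two scales gives (10).

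The Euclidean case is special. For $p=2$ and fixed $\epsilon\ll\kappa$, a budget of $\Theta(\log(\kappa/\mu)/\log(\kappa/\epsilon))$ queries is necessary and sufficient as $\mu\to0$. For $p>2$, the exponent $\sigma$ is bounded, so no query budget guarantees the ordering at a fixed radius.

The tolerated Hessian disagreement shrinks on poorly connected graphs. On a ring with weights $1/3$, we have $\chi=\Theta(K^2)$ and $\rho_A=\Theta(K^{-1/2})$. Thus, on a long enough ring, any fixed $\rho>0$ can give diffusion a larger excess risk than consensus.

These are worst-case results. The problems in Theorem 2 depend on $\mu$, $\epsilon$ and $m$, and they have high input dimension. The results concern the quantity $\mathrm{ER}_n$ of [1], not exit times. Our starting condition $R_{-1}\le c\mu$ follows from that of [1] when $\epsilon=O(\mu^2)$, but it is stricter at the larger radii considered here.

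## IV. Conclusion

For unrestricted attacks, the condition $\epsilon=O(\mu^2)$ of [1] can be relaxed to $\epsilon\le c\mu$, and this order is optimal. Better attacks extend the ordering to the radius (10) and no further. We have not treated the range $1\le p<2$, the boundary case $\rho=\rho_A$, or attacks that store a perturbation for each sample across epochs.

## Appendix A. Proof for Lemma 1

If $\mathbb E[X\mid Z]=0$, expanding the fourth power gives
$$\mathbb E|Z+X|^4\le\mathbb E|Z|^4+8\mathbb E|Z|^2|X|^2+3\mathbb E|X|^4\le\big(\|Z\|_{L^4}^2+4\|X\|_{L^4}^2\big)^2.$$
Hence martingale differences satisfy
$$\Big\|\sum_iX_i\Big\|_{L^4}^2\le4\sum_i\|X_i\|_{L^4}^2.\tag{11}$$
Let $\lambda=\max\{|\lambda_2|,|\lambda_K|\}<1$, so that $|u_n|\le|d|/(1-\lambda)$. Iterating (1) gives
$$W_n=U^{n+1}W_{-1}-\mu u_n-\mu\sum_{i=0}^nU^{n-i}V(g_i-d).\tag{12}$$
Apply (11) to the terms $s_i+s_i'$, and the triangle and Cauchy–Schwarz inequalities to the others. Since $(n+1)\mu\le T+1$, we obtain
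$$R_n^2\le C\mu^2+C\mu\sum_{i=0}^nR_{i-1}^2.$$
Gronwall's inequality gives $R_n\le C\mu$. By (4),
$$\|g_n-d\|_{L^2}\le C\sqrt\mu,\qquad\|s_n'\|_{L^2}\le C\gamma\sqrt\mu,\qquad\|e_n\|_{L^2}\le C\gamma\mu.$$

The operator $(I-\Pi)U^jV$ has norm at most $\lambda^j$. Thus (12) yields
$$\|(I-\Pi)W_n+\mu u_n\|_{L^2}\le\gamma\mu+C\mu^{3/2}\le C\gamma\mu.$$
This also holds for $n=-1$, with $u_{-1}=0$. The centroid $\bar w_n=\frac1K\sum_kw_{k,n}$ therefore obeys
$$\bar w_n=(I-\mu\bar H)\bar w_{n-1}+\mu^2\Big(b+\tfrac1K\textstyle\sum_kH_ku_{k,n-1}\Big)-\mu\bar s_n-\mu\bar s_n'+O_{L^2}(\gamma\mu^2).$$
Iterate this recursion. The initial value, the remainders, and the mutually orthogonal terms $\bar s_i'$ each contribute $O_{L^2}(\gamma\mu)$. Replacing $u_{i-1}$ by $u_n$ costs $O(\mu^2)$, because $|u_{i-1}-u_n|\le C\lambda^i$. We obtain
$$w_{k,n}=-\mu u_{k,n}+\mu\Phi_n\bar H^{-1}\Big(b+\tfrac1K\textstyle\sum_jH_ju_{j,n}\Big)-\zeta_n+O_{L^2}(\gamma\mu).$$
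The three main terms are $O_{L^2}(\mu)$. Their cross terms in $\mathbb E|W_n|_{\bar H}^2$ vanish, since $\sum_ku_{k,n}=0$ and $\mathbb E\zeta_n=0$. ∎

## Appendix B. Proof for Lemma 2

On zero-sum vectors, $Y=(I+A)(I-A)^{-1}$ is positive definite with condition number $\chi$. With $z=(I-A)v$,
$$\langle v,Sv\rangle-\langle Av,SAv\rangle=\langle Sz,Yz\rangle.$$
The Kantorovich inequality states that a positive definite $S$ with condition number at most $t$ satisfies $\langle z,Sz\rangle\ge\frac{2\sqrt t}{1+t}|z||Sz|$. Equivalently, $S$ turns every vector by at most the angle $\vartheta(t)<\pi/2$ given by
$$\tan\frac{\vartheta(t)}2=\frac{\sqrt t-1}{\sqrt t+1}.$$
By the tangent addition formula,
$$\vartheta(\chi)+\vartheta(1+\rho^2)<\tfrac\pi2\iff(\sqrt\chi-1)(\sqrt{1+\rho^2}-1)<2\iff\rho<\rho_A,$$
and likewise with the inequalities reversed. If $\rho<\rho_A$, it follows that $\langle Sz,Yz\rangle\ge c|Sz||Yz|\ge c'|v|^2$.

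If $\rho>\rho_A$, work in the plane spanned by eigenvectors for $\lambda_2$ and $\lambda_K$. The matrix $\mathrm{diag}(1,t)$ turns the two vectors $(\sqrt t,\pm1)$ by exactly $\vartheta(t)$, in opposite senses. Choose $z$ that $Y$ turns by $\vartheta(\chi)$. Then orient $h$ in the plane, with $|h|=\rho$, so that $S=I+\langle h,\cdot\rangle h$ turns $z$ by $\vartheta(1+\rho^2)$ in the opposite sense. The angle between $Sz$ and $Yz$ is obtuse, which gives (6). ∎

## Appendix C. Proof for Lemma 3

Write $w=w_{k,n-1}$. Let $g^\star(w)$ be the gradient of the current batch at $w$, computed with the exact maximizers. By Danskin's theorem, its conditional mean is $\nabla J_k(w)$. Then (3) holds with $b=0$ and
$$\begin{aligned}s_{k,n}&=g^\star(0)-d_k,\\ s'_{k,n}&=g^\star(w)-\nabla J_k(w)-s_{k,n},\\ e_{k,n}&=g_{k,n}-g^\star(w)+\nabla J_k(w)-d_k-H_kw.\end{aligned}$$
Given the past, $s_{k,n}$ and $s'_{k,n}$ are averages of $B$ independent centered terms. These terms are bounded by $4L$ and $2L(\|w\|+2\epsilon)$, respectively. Together with (11) and $1/B\le L\mu$, this gives the first line of (4) for $\gamma=\gamma_0$.

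Assumption 2 gives $\|\nabla J_k(w)-d_k\|\le L(\|w\|+2\epsilon)$. Combining this with Assumption 3 and the accuracy of the attack,
$$\|e_{k,n}\|\le L\gamma_0(\mu+\|w\|)+4L\min\{\|w\|,\|w\|^2\}.$$
Since $\gamma_0\ge\mu$, the second line of (4) follows, with $C_0$ independent of $\gamma_0$. Moreover, $|J(w)-J(0)-\frac12\|w\|_{\bar H}^2|\le L\|w\|^3$. Lemma 1 therefore gives
$$2\,\mathrm{ER}_n=\mathbb E\|\zeta_n\|_{\bar H}^2+\mu^2F_n(u_n)+O(\gamma_0\mu^2).\tag{13}$$
The first term is the same for all three algorithms.

For zero-sum $u$, put $v_k=\bar H^{1/2}u_k$. Then
$$F_n(u)=|v|^2+\Big\|\Phi_n\tfrac1K\textstyle\sum_kG_kv_k\Big\|^2.$$
We have $\|\Phi_n\|\le1$, and Cauchy–Schwarz gives $\|\frac1K\sum_kG_kv_k\|\le\rho|v|$. Hence $F_n(u)=\langle v,S_nv\rangle$ with $I\preceq S_n\preceq(1+\rho^2)I$. Diagonalizing $A$ shows that
$$|u_{n,\rm con}|\ge|u_{n,\rm dif}|\ge\tfrac{1-\lambda}2|Ad|\ge\tfrac{1-\lambda}2\nu.$$
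Thus $F_n(u_{n,\rm dif})-F_n(0)\ge c$, and Lemma 2 gives $F_n(u_{n,\rm con})-F_n(u_{n,\rm dif})\ge c$. For small $\gamma_0$, these gaps dominate the error in (13). ∎

## Appendix D. Proof for Lemma 4

Let $a$ and $a^j$ be the input gradients at $\delta^\star$ and $\delta^j$. Put $\Delta_j=\|\delta^j-\delta^\star\|_p/(2\epsilon)$. Assumption 2 gives $\|a\|_q\ge\kappa/2$, and first-order optimality gives $a^{\mathsf T}\delta^\star=\epsilon\|a\|_q$.

Clarkson's inequality for $p\ge2$ reads
$$\big\|\tfrac{u+v}2\big\|_p^p+\big\|\tfrac{u-v}2\big\|_p^p\le\tfrac12\big(\|u\|_p^p+\|v\|_p^p\big).$$
So the midpoint of $\delta^\star$ and $\delta^{j+1}$ has norm at most $\epsilon(1-\Delta_{j+1}^p/p)$. Using this and then (7),
$$\frac{\epsilon\kappa}p\Delta_{j+1}^p\le a^{\mathsf T}(\delta^\star-\delta^{j+1})\le(a-a^j)^{\mathsf T}(\delta^\star-\delta^{j+1})\le4L\epsilon^2\Delta_j\Delta_{j+1}.$$
Hence $\Delta_{j+1}\le(4pL\epsilon\Delta_j/\kappa)^\beta$. Iterating from $\Delta_0\le1$ proves the claim. ∎

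## Appendix E. Proof for Lemma 5

*Parameters.* Let $d$ be a sum of eigenvectors for $\lambda_2$ and $\lambda_K$, scaled so that $\max_k|d_k|=1$. Set $\nu_0=|Ad|\in(0,1]$. As $n\to\infty$, the vectors $u_n$ converge to
$$u_{\rm cen}=0,\qquad u_{\rm con}=\textstyle\sum_{i\ge0}A^id,\qquad u_{\rm dif}=Au_{\rm con}.$$
The last two are linearly independent because $\lambda_2\ne\lambda_K$. We can therefore choose $h\in\mathbb 1^\perp$ with $\max_k|h_k|\le\frac12$ and
$$\langle h,u_{\mathsf X}\rangle<\langle h,u_{\mathsf Y}\rangle<\langle h,u_{\mathsf Z}\rangle.$$
With $H_k=1+h_k$, formula (5) becomes
$$F_n(u)=|u|^2+\Phi_n^2\big(b+\langle h,u\rangle\big)^2.$$
For $\mu n\ge T/2$, we have $\Phi_n\ge1-e^{-T/2}$. Fix $b\ge1$ so large that the values of $F_n$ at $u_{\mathsf X},u_{\mathsf Y},u_{\mathsf Z}$ increase with gaps at least $4$. For small $\mu$, the gaps at the corresponding $u_n$ are then at least $3$.

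*The problem.* Let $\gamma_1\le1/b$ be a constant to be chosen. Let $\mu\le\gamma_1^2$ and $r=\mu/\gamma_1$. Every agent holds the samples $(0,y)$, one for each index $y$ of the blind spot. Define
$$\theta_k(w)=r^2\big[3+\gamma_1b\sin(w/r)+h_k\cos(w/r)\big],$$
$$Q_k(w;x,y)=\tfrac12w^2+d_kw+f_y(x)-\theta_k(w)\big(1-\Lambda_y(x)\big).$$
We have $r^2\le\theta_k\le5r^2$, $|\theta_k'|\le2r$ and $|\theta_k''|\le2$. The smoothness condition therefore holds with $L=6C_1$.

Since $\Lambda_y\ge0$, its gradient vanishes wherever $\Lambda_y=0$. In particular, $\nabla_xQ_k(0;0,y)=\nabla f_y(0)$. Also, $|\nabla_wQ_k(0;0,y)|=|d_k-\mu b|\le2$. As $\theta_k>0$, property 3 of Definition 3 shows that the inner maximizer is unique and has $\Lambda_y=1$. This proves (8) and verifies Assumptions 2–3.

*The dynamics.* Wherever $\Lambda_y=0$, the oracle answers agree with those for $f_y(\delta)+\frac12w^2+d_kw-\theta_k(w)$. By property 4, each attack returns a point with $\Lambda_y(\hat\delta)=0$ with conditional probability at least $1-\gamma_1^2$. So the batch average $\bar\Lambda\in[0,1]$ of these values satisfies $\mathbb E[\bar\Lambda^2\mid\text{past}]\le\gamma_1^2$.

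The batch gradient is $w+d_k-\theta_k'(w)(1-\bar\Lambda)$. It has the form (3), with $H_k=1+h_k$ in place of the true Hessians, $s=s'=0$, and
$$e_{k,n}=\mu b\big(1-\cos(w/r)\big)+h_k\big(r\sin(w/r)-w\big)+\theta_k'(w)\bar\Lambda.$$
These three terms are bounded in absolute value by
$$b\gamma_1|w|,\qquad\min\{|w|,\gamma_1w^2/\mu\},\qquad(\mu b+|w|)\bar\Lambda.$$
Thus (4) holds with $\gamma=\gamma_1$ and with $C_0$ independent of $\gamma_1$.

Since $\bar H=1$ and $J(w)-J(0)=w^2/2$, Lemma 1 gives $|2\,\mathrm{ER}_n-\mu^2F_n(u_n)|\le C\gamma_1\mu^2$. Choosing $\gamma_1$ so that $C\gamma_1\le1/2$ for all six arrangements proves (9). ∎

## Appendix F. Proof for Lemma 6

We build a function that is linear near its maximizer, but whose coordinates can be discovered only one at a time. Put $\omega=\epsilon/\bar\kappa$ and $t=2r/\epsilon\le\min\{1,(\omega/4)^{\sigma-1}\}$.

*Step 1: coefficients.* We choose an integer $l\ge0$ and numbers $t\le t_0\le\dots\le t_l=1$ with $\sum_it_i\le2$, and set
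$$z_i=\epsilon t_i/\|(t_0,\dots,t_l)\|_p\ge r.$$
For $p<\infty$, set $a_i=\bar\kappa t_i^{p-1}$. Each coordinate $i<l$ also receives a *gate* $\pi(i)$.

**Case I: $p=\infty$ or $t^{p-2}\le\omega$.** Take $l=1$ and $\pi(0)=0$. If $p<\infty$, take $t_0=t$. If $p=\infty$, take $t_0=1$, $a_0=\epsilon$ and $a_1=\bar\kappa$. In both situations, $a_0/z_0\le2$.

**Case II: $p<\infty$ and $t^{p-2}>\omega$.** Take $l=m$ and $\pi(i)=i+1$. Define
$$\phi_i=2^{-1-(1-\beta)i},\qquad\tau_0=t,\qquad\tau_i=\frac{\tau_{i-1}^{p-1}}{\omega\phi_i}.$$
By induction, $\tau_i\ge2\tau_{i-1}$. Inverting the recursion and using $(1-\beta)\sum_{i=1}^mi\beta^i\le\sigma-1$, we find
$$t=\tau_m^{\beta^m}\prod_{i=1}^m(\omega\phi_i)^{\beta^i}\ge\tau_m^{\beta^m}(\omega/4)^{\sigma-1}.$$
Hence $\tau_m\le1$. Take $t_i=\tau_i$ for $i<m$ and $t_m=1$. Then $\sum_it_i\le2$ and $a_i/z_{i+1}\le2\phi_{i+1}$.

In both cases, $a_l=\bar\kappa$. By Hölder's inequality, $z$ is the unique maximizer of $\sum_ia_i\xi_i$ over $\|\xi\|_p\le\epsilon$.

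*Step 2: functions.* Fix a smooth $\Gamma:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,\frac12]$ and $1$ on $[1,\infty)$. Fix a smooth compactly supported $\Psi$ with $0\le\Psi(u)\le1+\max\{u,0\}$ and $\Psi(u)=1+u$ on $[0,1]$.

Split $\delta$ into blocks $\delta_0,\dots,\delta_l\in\mathbb R^D$. Let $y=(y_0,\dots,y_l)$ range over all sign vectors of the same shape. Put $\xi_i=D^{-1/q}y_i^{\mathsf T}\delta_i$, so that $|\xi_i|\le\|\delta_i\|_p$. Define
$$f_y=a_l\xi_l+\sum_{i<l}a_iz_{\pi(i)}\,\Gamma\Big(\frac{\xi_{\pi(i)}}{z_{\pi(i)}}\Big)\Psi\Big(\frac{\xi_i}{z_{\pi(i)}}\Big),\qquad\Lambda_y=\Gamma\Big(\frac{\xi_0}{z_0}\Big).\tag{14}$$

The bounds on $\Lambda_y$ follow from $z_0\ge r$. All gates vanish near $\delta=0$, so $\|\nabla f_y(0)\|_q=\bar\kappa$.

Term $i$ of the sum involves only $\xi_i$ and $\xi_{\pi(i)}$, and its second derivatives are $O(a_i/z_{\pi(i)})$. The Hessian in $\xi$ is thus tridiagonal with bounded entries, which bounds its norm when $p=2$. When $p>2$, the absolute sum of its entries is bounded uniformly in $m$, because $\sum_i\phi_i<\infty$. The map $\delta\mapsto\xi$ is an $\ell_p$ contraction, so properties 1 and 2 follow.

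On the ball,
$$f_y-\sum_{i<l}a_iz_{\pi(i)}\le\sum_ia_i\max\{\xi_i,0\}\le\sum_ia_i\|\delta_i\|_p\le\sum_ia_iz_i.$$
Equality holds at $\delta_i=z_iD^{-1/p}y_i$, because there $\xi=z$, and $z_i\le z_{\pi(i)}$. Conversely, equality forces $\xi_i=\|\delta_i\|_p=z_i$ for all $i$, which determines this point. There $\Lambda_y=1$, so property 3 holds.

*Step 3: the attack misses the maximizer.* Suppose $\delta$ lies in the ball and is independent of $y_i$. Since $\|\delta_i\|_2\le D^{1/2-1/p}\epsilon$, Hoeffding's inequality gives
$$\mathbb P(\xi_i>r/2)\le\exp\big(-Dr^2/(8\epsilon^2)\big).\tag{15}$$
Choose $D$ so that the right side is at most $\eta/(m+1)^2$. Condition on the past and on the internal randomness of the attack, both of which are independent of $y$. Regard the output as point $m+1$. The term $\psi(w)$ carries no information about $y$, and we omit it.

In Case I, run the attack with answers from $a_1\xi_1$. All its points are independent of $y_0$. With probability at least $1-\eta$, they all have $\xi_0\le r/2$. At such points $\Lambda_y=0$, and the remaining term of (14) vanishes together with its gradient. On this event, the run coincides with the run on $f_y$.

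In Case II, answer query $j$ using only $a_m\xi_m$ and the terms of the sum with $i\ge m-j+1$. Point $j$ is then independent of $y_0,\dots,y_{m-j+1}$. By (15) and a union bound, with probability at least $1-\eta$, every point $j\le m+1$ satisfies
$$\xi_i\le r/2\quad\text{for all }i\le m-j+1.$$
On this event, each omitted term vanishes together with its gradient, because its gate has index at most $m-j+1$. So the run coincides with the run on $f_y$. All $m+1$ points have $\xi_0\le r/2$, and hence $\Lambda_y=0$. This proves property 4. ∎

## Appendix G. Proof for Theorem 4

*Upper bounds.* The random start is covered by Theorem 1(a). For the zero start, first let $\epsilon,\|w\|\le\kappa/(4L)$. The input gradient then has norm at least $\kappa/2$ on the ball. Its normalization equals $\delta^\star/\epsilon$ at $\delta^\star$, so it lies within $C\epsilon$ of this vector throughout the ball.

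PGD with the constant direction $\delta^\star/\epsilon$ ends at $\delta^\star$, because $m\alpha\ge1$. Projection is nonexpansive, so the actual error is at most $C\epsilon^2$. For $\|w\|>\kappa/(4L)$, the error is at most $2\epsilon\le C\epsilon\|w\|$. Lemma 3 therefore applies when $\epsilon\le c\sqrt\mu$.

*Lower bounds.* It suffices to find $f$ with a $1$-Lipschitz gradient, $\|\nabla f(0)\|=1$, and a maximizer $\delta^\star$ on the sphere, such that all iterates stay at distance at least $r=\mu/\gamma_1\le\epsilon$ from $\delta^\star$ with probability at least $1-\gamma_1^2$. Indeed, $f$ and
$$\Lambda(\delta)=\max\{0,\,1-\|\delta-\delta^\star\|^2/r^2\}^2$$
then form a blind spot with $C_1=8$, and Lemma 5 applies. Note that each projection multiplies its argument by a factor in $[(1+\alpha)^{-1},1]$.

For the random start, take $f(\delta)=\delta_1$ on $\mathbb R^D$. With probability tending to one as $D\to\infty$, the part of $\delta^0$ orthogonal to the first axis has norm at least $\epsilon/2$. All iterates then stay at distance at least $\frac\epsilon2(1+\alpha)^{-m}$ from $\delta^\star$. This exceeds $r$ when $\epsilon\ge C\mu$.

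For the zero start, take $f(\delta)=\delta_1+\tau\delta_1\delta_2$ on $\mathbb R^2$, with a small constant $\tau>0$. Let $\varphi(\delta)=\tau\epsilon\delta_1-\delta_2$. The iterates remain in the nonnegative quadrant of the ball, where
$$\varphi(\nabla f(\delta))=\tau(\epsilon-\delta_1+\tau\epsilon\delta_2)\ge0.$$
Since $\delta^1=(\min\{\alpha,1\}\epsilon,0)$, induction gives $\varphi(\delta^j)\ge\tau\alpha\epsilon^2(1+\alpha)^{-j}$ for $j\ge1$.

A maximizer satisfies $\delta^\star=\epsilon\nabla f(\delta^\star)/\|\nabla f(\delta^\star)\|$. This implies $\delta_2^\star=O(\tau\epsilon^2)$ and $\epsilon-\delta_1^\star=O(\tau^2\epsilon^3)$, and therefore $\varphi(\delta^\star)=O(\tau^3\epsilon^4)$. For $\tau$ small in terms of $m$ and $\alpha$, the iterates $\delta^1,\dots,\delta^m$ thus stay at distance at least $c\epsilon^2$ from $\delta^\star$. The starting point $\delta^0=0$ is at distance $\epsilon$. These distances exceed $r$ when $\epsilon\ge C\sqrt\mu$. ∎
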